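# The Largest Raise a Ruin Minimizer Will Accept when Consumption is Ratcheted

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent with an exponential lifetime invests in a Black–Scholes market to minimize his probability of lifetime ruin. His rate of consumption is continuous and rises only when his wealth is at its maximum, and he can refuse further raises by never setting a new record. We ask by what factor a ratchet can induce him to let consumption grow before he dies, is ruined, or can live on interest. If consumption is a known function of maximum wealth, we find the sharp bound over all such functions. It is an explicit integral, and it stays bounded however poor the agent is. For random or path-dependent ratchets there is no such bound, but the probability of an $x$-fold raise is at most $Ax^{-\beta}$. Here $\beta$ is explicit, and $A$ depends only on the market and the hazard rate. A ratchet that stops at a hidden level of wealth attains this exponent.

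**Journal of Economic Literature Classification:** G11 (primary); D14, D81 (secondary).

## 1. Introduction

Retirees and endowments often raise their spending when their wealth reaches a new high, and they seldom reverse the raise. Dybvig (1995) derives such behavior for a utility maximizer who is rich enough to avoid ruin. Bayraktar and Young (2008) study a poorer agent, who consumes at a given rate $c(M_t)$, with $M_t$ his maximum wealth, and who invests to minimize his probability of lifetime ruin. They discover that he can veto the ratchet: by withdrawing from the risky asset as wealth nears its maximum, he never sets another record. If $c$ is proportional, then he accepts no raise at all. If $c$ is flat enough, then he accepts some.

In this paper, we ask how large a raise can get past this veto. Suppose the beneficiaries of a fund may write any ratchet they like, knowing that the fund will be invested to minimize the probability of ruin. Can they obtain as much growth as they wish by asking for it slowly? We count raises until death, ruin, or the first time that interest covers consumption. After the last of these, avoiding ruin no longer determines how to invest.

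We obtain two answers. Let $r$ be the interest rate, $\lambda$ the hazard rate, and $\delta$ one half of the squared Sharpe ratio. Let $c_0$ and $m_0<c_0/r$ be initial consumption and maximum wealth.

1. If consumption is a known, continuous, non-decreasing function of maximum wealth, then it never exceeds $c_0K(rm_0/c_0)$, with $K$ given in (3.1). The bound is sharp, and $K\le K(0)<\infty$ (Theorems 3.1 and 3.2). For instance, take $r=\lambda=0.04$ and a Sharpe ratio of $0.2$. An agent who spends 5% of his maximum wealth accepts a total raise of at most 25%, whatever the function.

2. If consumption is continuous but may be random or path dependent, then the probability that it reaches $xc_0$ is at most $Ax^{-\beta}$. Here $A$ depends only on $(r,\lambda,\delta)$, and $\beta$ is the positive root of $\delta\beta^2+(r-\lambda+\delta)\beta=\lambda$ (Theorem 4.2). For all initial data, a ratchet with a hidden satiation level attains this exponent (Theorem 4.4).

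The closest earlier work is Section 4 of Bayraktar and Young (2008). From it we take the probability of ruin under the veto and the critical slope of $c$. Their Example 4.2 bounds wealth for a given concave rule by the level at which that rule crosses $rm$, which depends on the rule. Young (2004) solves the problem with constant consumption. Chen et al. (2015) and Angoshtari et al. (2016) find a similar refusal to set records when minimizing the probability of lifetime drawdown. Each of these papers fixes the consumption rule, and we know of no earlier bound that is uniform over rules.

We do not compute the value function for a general ratchet. Our upper bounds use only that the agent cannot gain by exercising his veto. This condition resembles a participation constraint in contracts with limited commitment, as in Grochulski and Zhang (2011). In Section 4, we derive a tail estimate from a bound on the potential of an increasing process, an idea familiar from martingale inequalities of John–Nirenberg type (Garsia, 1973).

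Section 2 describes the market and the veto and proves a verification lemma. Section 3 treats known rules. Section 4 treats random and path-dependent ratchets.

## 2. Probability of Ruin

Section 2.1 defines ratchets and the total raise. Section 2.2 records what the agent obtains by freezing his maximum wealth, and Section 2.3 contains two lemmas used in both later sections.

### 2.1. Financial Market and Ratchets

The riskless asset earns interest at rate $r>0$. The price of the risky asset is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $B$. Put $\delta=\frac12((\mu-r)/\sigma)^2$. If the agent holds the amount $\pi_t$ in the risky asset and consumes at rate $C_t$, then

$$dW_t=[rW_t+(\mu-r)\pi_t-C_t]\,dt+\sigma\pi_t\,dB_t,\qquad M_t=m_0\vee\sup_{s\le t}W_s. \tag{2.1}$$

Throughout, $W_0=w_0$ and $C_0=c_0$, with $0<w_0\le m_0<c_0/r$. All processes are stopped at the time $\tau_0$ at which $W$ reaches $0$.

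A *plan* is a pair $(\pi,C)$ together with a filtration $(\mathcal F_t)$, satisfying the usual conditions, in which $B$ is a Brownian motion. We require that $\pi$ be progressively measurable and locally square integrable. We require that $C$ be adapted, continuous and non-decreasing, with $dC$ carried by $\{t:W_t=M_t\}$.

The time of death $\tau_d$ is exponential with parameter $\lambda>0$ and independent of $\mathcal F_\infty$. The probability of ruin under a plan is therefore $\mathbf E[e^{-\lambda\tau_0}]$, with $e^{-\infty}=0$. Define

$$T_m=\inf\{t:M_t\ge m\},\qquad \zeta=\inf\{t:W_t\notin(0,C_t/r)\},\qquad C^*=C_{\zeta\wedge\tau_d}.$$

The ratio $C^*/c_0$ is the total raise that we wish to bound. Note that $rM_t<C_t$ for $t<\zeta$.

To *freeze* a plan at a stopping time $\tau$ is to change it on $\{\tau<\zeta\}$ as follows. From $\tau$ on, consumption stays at $C_\tau$, and the strategy of Lemma 2.2 below keeps wealth at or below $M_\tau$. A *ratchet* is a family of plans that is closed under freezing. A plan is *optimal* if it has the smallest probability of ruin in its family.

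This definition covers any mechanism under which consumption rises continuously and does not change unless $M$ does. The raises may depend on time, on the path of wealth, or on outside randomness. The basic example is the family of plans with $C_t=c(M_t)$, in which $c$ is a *rule*: a continuous, non-decreasing function on $[m_0,\infty)$ with $c(m_0)=c_0$.

### 2.2. Freezing Maximum Wealth

Let $1+a>1$ and $-\beta<0$ be the roots of $\delta u^2-(r-\lambda+\delta)u-\lambda=0$. These are $B_1$ and $B_2$ in Bayraktar and Young (2008). Set $b=1+\beta$ and $\gamma=1+1/a$. Then

$$ab=\frac r\delta,\qquad (1+a)\beta=\frac\lambda\delta,\qquad \frac\lambda r=\gamma\Big(1-\frac1b\Big). \tag{2.2}$$

Write

$$\mathcal L^{\pi,c}f=(rw+(\mu-r)\pi-c)f_w+\tfrac12\sigma^2\pi^2f_{ww}-\lambda f.$$

Young (2004) shows that the minimum probability of ruin under constant consumption $c$ is

$$\phi(w;c)=(1-rw/c)^\gamma,\qquad 0\le w\le c/r.$$

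It is attained by $\pi=\frac{\mu-r}{\sigma^2}a(c/r-W)$, and $\mathcal L^{\pi,c}\phi\ge0$ for all $\pi$ and all $w<c/r$.

Next, for $x\ge0$, define

$$h(x)=\frac{be^{ax}+ae^{-bx}}{a+b},\qquad k(x)=\frac{\beta e^{(1+a)x}+(1+a)e^{-\beta x}}{a+b}.$$

Both functions increase from $1$ to $\infty$, with $h'(0)=k'(0)=0$ and $h''(0)>0$. Direct calculation gives

$$\delta h''+(\lambda-r+\delta)h'=rh,\qquad \delta k''+(\lambda-r-\delta)k'=\lambda k, \tag{2.3}$$

$$k=e^x\Big(h-\frac{h'}{ab}\Big),\qquad k'=\frac\lambda r e^xh'. \tag{2.4}$$

For $0\le z<1$, let $x$ solve $h(x)=1/(1-z)$, and put

$$\epsilon(z)=\frac{h'(x)}{ab\,h(x)}=\frac{1-e^{-(a+b)x}}{b+ae^{-(a+b)x}}. \tag{2.5}$$

Then $\epsilon$ increases strictly from $0$ to $1/b$, and $\epsilon(z)=O(\sqrt z)$ as $z\to0$.

Let $F=k\circ h^{-1}$. By (2.4), $F'(y)=(\lambda/r)\exp(h^{-1}(y))$. Thus, $F$ is $C^1$ on $[1,\infty)$ and smooth on $(1,\infty)$. Its elasticity

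$$q(y)=\frac{yF'(y)}{F(y)}=\frac{\lambda/r}{1-\epsilon(1-1/y)} \tag{2.6}$$

increases strictly from $\lambda/r$ to $\gamma$.

For $0\le w\le n<c/r$, write $y=(c-rw)/(c-rn)$ and $y_0=c/(c-rn)$, and define

$$\Psi(w;n,c)=\frac{F(y)}{F(y_0)},\qquad \hat\pi(w;n,c)=\frac{\mu-r}{\sigma^2}\Big(\frac cr-n\Big)h'(h^{-1}(y)). \tag{2.7}$$

In different coordinates, these are the probability of ruin and the strategy that Bayraktar and Young (2008, Section 4.1) obtain when wealth is capped at $n$. We derive the properties that we need. The inequality $\Psi>\phi$ is their Proposition 4.4.

**Lemma 2.1.** *The function $\Psi$ is jointly $C^1$, with $\Psi(0;n,c)=1$ and $\Psi_w<0$. Where $w<n$, it is smooth, $\Psi_{ww}>0$, and*

$$\mathcal L^{\pi,c}\Psi=\tfrac12\sigma^2\Psi_{ww}(\pi-\hat\pi)^2. \tag{2.8}$$

*For $w>0$, we have $\Psi>\phi$ and*

$$\frac{\Psi_n}{\Psi}=-r\,\frac{q(y_0)-q(y)}{c-rn}<0,\qquad \frac{\Psi_c}{\Psi}=\frac{q(y_0)(1-1/y_0)-q(y)(1-1/y)}{c-rn}>0. \tag{2.9}$$

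*In particular,*

$$-\frac{\Psi_n}{\Psi_c}(m;m,c)=\frac cm\,\epsilon\Big(\frac{rm}c\Big). \tag{2.10}$$

*Proof.* Regularity follows from that of $F$. With $x=h^{-1}(y)$,

$$\Psi_w=-\frac{\lambda e^x}{(c-rn)F(y_0)},\qquad -\frac{\Psi_w}{\Psi_{ww}}=\Big(\frac cr-n\Big)h'(x).$$

Hence $\hat\pi$ minimizes the quadratic $\pi\mapsto\mathcal L^{\pi,c}\Psi$. The minimum is $\lambda[e^xh-(\delta/r)e^xh'-k]/F(y_0)$, which vanishes by (2.2) and (2.4). This proves (2.8).

Next,

$$\log\Psi=-\int_y^{y_0}q(u)\frac{du}u,\qquad \log\phi=-\int_y^{y_0}\gamma\,\frac{du}u. \tag{2.11}$$

Because $q<\gamma$, we get $\Psi>\phi$. Differentiating (2.11) gives (2.9). Setting $y=1$ and using (2.6) gives (2.10). ∎

**Lemma 2.2.** *Let consumption be the constant $c$, and let $0<w\le n<c/r$. From initial wealth $w$, the strategy $\hat\pi(W;n,c)$ can be implemented so that $W\le n$ at all times, with probability of ruin $\Psi(w;n,c)$.*

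*Proof.* Let $X$ start at $h^{-1}(y)$, be reflected at $0$, and otherwise follow $dX=(\lambda-r-\delta)\,dt-\frac{\mu-r}\sigma\,dB$. Put $W=c/r-(c/r-n)h(X)\le n$. By Itô's formula, (2.3), and $h'(0)=0$, this process solves (2.1) with $\pi=\hat\pi$. Ruin occurs when $h(X)=y_0$. Until then, $e^{-\lambda t}k(X_t)$ is a bounded martingale, by (2.3) and $k'(0)=0$. Thus, $\mathbf E[e^{-\lambda\tau_0}]=F(y)/F(y_0)$. ∎

Call a plan *acceptable* if, for every stopping time $\tau$,

$$\mathbf E[e^{-\lambda\tau_0}\mid\mathcal F_\tau]\le e^{-\lambda\tau}\Psi(W_\tau;M_\tau,C_\tau)\quad\text{on }\{\tau<\zeta\}. \tag{2.12}$$

Every optimal plan of every ratchet is acceptable. Indeed, if (2.12) failed with positive probability, then freezing at $\tau$ on the event of failure would strictly lower the probability of ruin. We prove our upper bounds for all acceptable plans.

### 2.3. Verification Lemma

The next lemma refines Theorem 2.1 of Bayraktar and Young (2008) by keeping the error terms. It allows a test function in which the cap $n$ lies above the true maximum.

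**Lemma 2.3.** *Let $m_0\le m'<m''<\infty$. Let $n$, $\hat c$, and $S$ be positive, continuous, piecewise $C^1$ functions on $[m',m'']$ with $m\le n(m)<\hat c(m)/r$. Put*

$$H(w,m)=S(m)\,\Psi(w;n(m),\hat c(m)),\qquad \tau=T_{m'},\qquad \tau'=T_{m''}\wedge\tau_0.$$

*Suppose a plan satisfies $C_t\ge\hat c(M_t)$ for $\tau\le t<\tau'$. Then, with expectations taken over $\{\tau<\infty\}$,*

$$\mathbf E\big[e^{-\lambda\tau'}H(W_{\tau'},M_{\tau'})\big]\ge\mathbf E\Big[e^{-\lambda\tau}H(W_\tau,m')+\int_\tau^{\tau'}e^{-\lambda t}\big(R_t\,dt+H_m(M_t,M_t)\,dM_t\big)\Big], \tag{2.13}$$

*in which*

$$R=|H_w|\,\big(C-\hat c(M)\big)+\tfrac12\sigma^2H_{ww}\big(\pi-\hat\pi(W;n(M),\hat c(M))\big)^2\,\mathbf 1_{\{W<n(M)\}}\ge0.$$

*Equality holds if $n(m)>m$ on all of $[m',m'']$.*

*Proof.* First suppose $n(m)>m$ throughout, and apply Itô's formula to $e^{-\lambda t}H(W_t,M_t)$. By (2.8), the $dt$ term is $e^{-\lambda t}R_t$. The measure $dM$ is carried by $\{W=M\}$, and it does not charge the times at which $M$ is at one of the finitely many corners. Localize the stochastic integral and take expectations. Then pass to the limit, using monotone convergence for $R$ and bounded convergence for the other terms. This gives equality in (2.13).

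In general, replace $n$ by $n+\eta$ and let $\eta\downarrow0$. Because $\Psi$ is jointly $C^1$, the functions $H$ and $H_m$ converge uniformly. Fatou's lemma handles $R$. ∎

We also need a lower bound for the probability of reaching a given level alive.

**Lemma 2.4.** *Let $m>m_0$ and $\kappa>0$. Suppose $\pi\ge0$ and $\sigma^2\pi^2\ge\kappa C$ almost everywhere before $T_m\wedge\tau_0$. Then*

$$\mathbf E[e^{-\lambda T_m}]\ge\frac{e^{jw_0}-1}{e^{jm}-1},$$

*in which $j>0$ depends only on $\kappa$, $c_0$, and $\lambda$.*

*Proof.* Choose $j>0$ with $(\frac12\kappa j^2-j)c_0\ge\lambda$. The drift of $W$ is at least $-C$. Therefore, $e^{-\lambda t}(e^{jW_t}-1)$ is a bounded submartingale up to $T_m\wedge\tau_0$, and optional stopping gives the result. ∎

## 3. The Largest Raise when the Rule is Known

In this section, $C_t=c(M_t)$ for a rule $c$. We prove the bound in Section 3.1 and its sharpness in Section 3.2.

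### 3.1. A Bound for All Rules

For $0\le z\le1$ and $0<rm\le c$, define

$$K(z)=\exp\int_z^1\frac{\epsilon(u)}{1-\epsilon(u)}\,\frac{du}u,\qquad I(m,c)=c\,K\Big(\frac{rm}c\Big). \tag{3.1}$$

Because $\epsilon(u)=O(\sqrt u)$ and $\epsilon/(1-\epsilon)<1/\beta$, we have $K(0)<\infty$ and

$$1\le K(z)\le\min\big(K(0),\,z^{-1/\beta}\big). \tag{3.2}$$

Also, $cI_c=I/(1-\epsilon)>0$, $mI_m=-\epsilon I/(1-\epsilon)$, and $I(m,rm)=rm$. Consequently, for $j>0$, the level set $\{I=j\}$ is the graph of a function $\hat c$ on $(0,j/r]$. For $m<j/r$, it satisfies

$$rm<\hat c(m)\le j,\qquad \hat c'(m)=\frac{\hat c(m)}m\,\epsilon\Big(\frac{rm}{\hat c(m)}\Big). \tag{3.3}$$

We call $\hat c$ a *critical curve*. By (2.10) and (3.3), the function $H(w,m)=\Psi(w;m,\hat c(m))$ has $H_m(m,m)=0$.

The *ceiling* $m^*$ of a plan is the essential supremum of $M_\zeta$.

**Theorem 3.1.** *Let $c$ be any rule. Every acceptable plan with $C=c(M)$, and so every optimal one, has a finite ceiling $m^*$, and*

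$$I(m^*,c(m^*))\le I(m,c(m))\quad\text{for all }m\in[m_0,m^*]. \tag{3.4}$$

*In particular, almost surely,*

$$C^*\le c_0K(rm_0/c_0)\le c_0K(0). \tag{3.5}$$

*Proof.* Let $m_s=\inf\{m\ge m_0:c(m)\le rm\}\in(m_0,\infty]$. Then $\zeta=\tau_0\wedge T_{m_s}$, so $m^*\le m_s$. For finite $m\in[m_0,m^*]$, put $J(m)=I(m,c(m))$. This function is continuous and at least $rm$. It therefore has a largest minimizer $\bar m$, even if $m^*=\infty$. We show that $\bar m=m^*$.

Suppose $\bar m<m^*$. Then $c(\bar m)>r\bar m$. Let $\hat c$ be the critical curve through $(\bar m,c(\bar m))$. It ends at $\hat m=J(\bar m)/r>\bar m$. Since $\bar m$ is the largest minimizer and $I$ is increasing in $c$,

$$c(m)>\hat c(m)\quad\text{if }\bar m<m<\hat m\text{ and }m\le m^*. \tag{3.6}$$

We claim that $M\le m^*$ before $T_{\hat m}$. This is trivial if $m^*=\infty$. If $m^*<m_s$, then $\zeta=\tau_0$ almost surely, so $M\le m^*$ at all times. If $m^*=m_s<\infty$, then $\hat m<J(m_s)/r=m^*$. This proves the claim.

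Thus, Lemma 2.3 applies with $S=1$, $n(m)=m$, $m'=\bar m$, and any $m''\in(\bar m,\hat m)$. The $dM$ term vanishes. With expectations over $\{\tau<\infty\}$, the left side of (2.13) is at most

$$\mathbf E[e^{-\lambda\tau_0}]+\Psi(m'';m'',\hat c(m'')).$$

The last term tends to $0$ as $m''\uparrow\hat m$, because $\hat c(m'')-rm''\to0$. Hence,

$$\mathbf E[e^{-\lambda\tau_0}]\ge\mathbf E\big[e^{-\lambda\tau}\Psi(W_\tau;\bar m,c(\bar m))\big]+\mathbf E\int_\tau^{T_{\hat m}\wedge\tau_0}e^{-\lambda t}|H_w|\,\big(c(M_t)-\hat c(M_t)\big)\,dt.$$

Because $\bar m<m^*$, with positive probability the continuous process $M$ spends positive time in $(\bar m,\hat m)$ before ruin. By (3.6), the last expectation is strictly positive. Since $\tau<\zeta$ on $\{\tau<\infty\}$, this contradicts (2.12).

Therefore, $m^*=\bar m<\infty$, and (3.4) holds. Finally, $C^*\le c(m^*)\le J(m^*)\le J(m_0)$. ∎

**Remark 3.1.** We have $\Psi_w(0;m,c)=-\lambda/(c(1-\epsilon))$, with $\epsilon=\epsilon(rm/c)$. Thus, condition (4.23) of Bayraktar and Young (2008) says that $mc'(m)/c(m)\ge\epsilon$, that is, $J'(m)\ge0$.

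One cannot prove Theorem 3.1 by integrating this condition. Contrary to the statement of their Theorem 4.2, its validity at the current maximum alone does not make freezing optimal. For example, take a smooth increasing rule that has elasticity $1$ at $m_0$ and is bounded by $c_0+\eta$. Its minimum probability of ruin is at most $\phi(w_0;c_0+\eta)$, which is less than $\Psi(w_0;m_0,c_0)$ for small $\eta$. So the agent will cross a steep stretch of the rule to reach a flat one. Theorem 3.1 shows that such stretches cannot take him beyond (3.5).

### 3.2. Sharpness of the Bound

The idea is to design a rule under which the agent always invests as if his cap were slightly above his current maximum.

**Theorem 3.2.** *Let $m_1>m_0$ and $c_1\ge c_0$ satisfy $rm_1<c_1$ and $I(m_1,c_1)<I(m_0,c_0)$. Then there is a Lipschitz rule for which an optimal plan exists, and for which every optimal plan has ceiling $m_1$ and $\mathbf P(C^*=c_1)>0$.*

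*Every $c_1\in[c_0,\,c_0K(rm_0/c_0))$ arises in this way. Thus, the first inequality in (3.5) cannot be improved for any initial data.*

*Proof.* For small $\eta>0$, solve backward from $m_1-\eta$ the equation

$$c_\eta'(m)=-\frac{\Psi_n}{\Psi_c}\big(m;m+\eta,c_\eta(m)\big),\qquad c_\eta(m_1-\eta)=c_1. \tag{3.7}$$

The right side is positive and jointly continuous in $(m,c_\eta,\eta)$, including at $\eta=0$. At $\eta=0$, the equation is (3.3), whose right side is smooth. Its unique solution is the critical curve $\hat c$ through $(m_1,c_1)$, and the hypothesis on $I$ gives $\hat c(m_0)<c_0$.

By continuous dependence for an equation whose limit has a unique solution (Hartman, 1964, Chapter II, Theorem 3.2), for small $\eta$ the function $c_\eta$ exists on $[m_0,m_1-\eta]$, exceeds $r(m+\eta)$ there, and has $c_\eta(m_0)<c_0$. Fix such an $\eta$, and let $m_\eta\in(m_0,m_1-\eta]$ solve $c_\eta(m_\eta)=c_0$.

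With $u(m)=(m\vee m_\eta)\wedge(m_1-\eta)$, define

$$\big(n(m),c(m)\big)=\begin{cases}\big(u(m)+\eta,\;c_\eta(u(m))\big),& m_0\le m\le m_1,\\[2pt] \big(m,\;c_1m/m_1\big),& m\ge m_1.\end{cases}$$

Then $c$ is a Lipschitz rule, and $n(m)>m$ for $m<m_1$. Let $H(w,m)=\Psi(w;n(m),c(m))$. Apart from the corners, $H_m(m,m)=0$ for $m<m_1$ by (3.7), and $H_m(m,m)>0$ for $m>m_1$ by (2.10).

Apply Lemma 2.3 with $\hat c=c$ and $m'=m_0$, and let $m''\to\infty$. For every plan with $C=c(M)$, we obtain

$$\mathbf E[e^{-\lambda\tau_0}]\ge H(w_0,m_0)+\mathbf E\int_0^{\tau_0}e^{-\lambda t}\big(R_t\,dt+H_m(M_t,M_t)\,dM_t\big)\ge H(w_0,m_0). \tag{3.8}$$

Now invest $\hat\pi(W;n(M),c(M))$ until $T_{m_1-\eta}$. Up to that time, the coefficients in (2.1) are Lipschitz in $(W,M)$, hence in the path of $W$ under the supremum norm, so a strong solution exists. Afterward, use Lemma 2.2 with cap $m_1$ and consumption $c_1$. By the case of equality in Lemma 2.3, this plan has probability of ruin $H(w_0,m_0)$. It is therefore optimal.

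For any optimal plan, the integral in (3.8) vanishes. Thus, $M\le m_1$, and $\pi=\hat\pi(W;n(M),c(M))$ almost everywhere while $M<m_1$. For each $m\in(m_0,m_1)$, this feedback is bounded away from $0$ while $M\le m$. By Lemma 2.4, the agent reaches $m$ alive with positive probability. It follows that the ceiling is $m_1$. Because $c=c_1$ on $[m_1-\eta,m_1]$, we also have $\mathbf P(C^*=c_1)>0$.

For the last assertion, take $m_1$ just below $c_1/r$, and note that $I(m_1,c_1)\to c_1$ as $m_1\uparrow c_1/r$. ∎

Up to boundary cases, Theorems 3.1 and 3.2 identify all the pairs $(m^*,c(m^*))$ that a rule can produce. They fill the region that lies above the lines $c=c_0$ and $c=rm$ and below the critical curve through $(m_0,c_0)$.

**Example 3.1.** Let $r=\lambda=0.04$, $\mu=0.08$, and $\sigma=0.20$. Then $\delta=0.02$, $a=\beta=1$, and $b=\gamma=2$. Taking $e^{-x}$ as the variable of integration in (3.1) gives

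$$\log K(z)=\int_0^t\frac{6(1+u+u^2)^2}{(2+u)(2+u^3)(1+2u^3)}\,du,$$

in which $t\in(0,1]$ solves $2/t+t^2=3/(1-z)$. Numerically:

| Initial spending rate $c_0/m_0$ | Sharp bound on $C^*/c_0$ |
|---|---|
| 5% | 1.25 |
| 8% | 1.95 |
| limit as $c_0/m_0\to\infty$ | 10.6 |

## 4. The Largest Raise when the Ratchet is Random

We now allow an arbitrary ratchet. The agent might accept a raise in the hope that it is the last one, and he might do so repeatedly. Section 4.1 bounds the probability of a long run of raises. Section 4.2 shows that the exponent in the bound is exact.

### 4.1. A Tail Bound for All Ratchets

With $z=rm/c\in(0,1)$, define

$$D(z)=\Psi(m;m,c)-\phi(m;c),\qquad g(z)=c\,\phi_c(m;c)=\gamma z(1-z)^{\gamma-1}.$$

Here $D$ is the cost of the veto, measured against constant consumption with no cap. The function $g$ is the cost of a raise per unit of $\log C$. Also, put

$$\theta(z)=\Big(1-\frac{\gamma z}{1-z}\Big)^+,$$

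and let all three functions vanish at $z=1$. The following comparison is the source of the exponent $\beta$.

**Lemma 4.1.** *For $0<z\le1$,*

$$D(z)\le\frac{(1-z)^\gamma}\beta\qquad\text{and}\qquad\big(\beta+\theta(z)\big)D(z)\le g(z). \tag{4.1}$$

*Proof.* For $z<1$, let $y=1/(1-z)=h(x)$ and $t=\gamma(y-1)$. Then

$$y^\gamma D=\frac{y^\gamma}{F(y)}-1,\qquad y^\gamma g=t,\qquad \theta=(1-t)^+.$$

By (2.4), $h(x)\le e^{ax}$, and $\epsilon<1/b$,

$$\frac{y^\gamma}{F(y)}=\frac{h(x)^{1/a}e^{-x}}{1-\epsilon(z)}\le\frac b\beta.$$

Thus, $y^\gamma D\le1/\beta$. This is the first inequality, and it implies the second when $t\ge1$.

Now let $t<1$. By (2.2) and (2.6), $\gamma-q\le\gamma/b$. Hence,

$$\frac{y^\gamma}{F(y)}=\exp\int_1^y(\gamma-q(u))\frac{du}u\le e^{t/b}\le\frac1{1-t/b}.$$

Therefore, $y^\gamma D\le t/(b-t)=t/(\beta+\theta)$. ∎

**Theorem 4.2.** *There is a finite constant $A$, depending only on $r$, $\lambda$, and $\delta$, such that every acceptable plan satisfies*

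$$\mathbf P(C^*\ge xc_0)\le Ax^{-\beta},\qquad x\ge1. \tag{4.2}$$

*In particular, (4.2) holds for every optimal plan of every ratchet, uniformly over $0<w_0\le m_0<c_0/r$.*

*Proof.* We first bound the expected cost of future raises by the cost of the veto, and we rewrite this bound with $\log C$ as the clock. We then deduce two estimates, one effective away from the safe level $C/r$ and one effective near it.

*Step 1: The cost of future raises.* Apply Itô's formula to $e^{-\lambda t}\phi(W_t;C_t)$ between a stopping time $\tau<\zeta$ and a localizing sequence that increases to $\zeta$. The $dt$ term is non-negative, and $\phi_c\ge0$. The process is bounded, and its limit at $\zeta$ is at most $e^{-\lambda\tau_0}$. By bounded and monotone convergence and by (2.12), on $\{\tau<\zeta\}$,

$$\mathbf E\Big[\int_\tau^\zeta e^{-\lambda t}\phi_c(W_t;C_t)\,dC_t\,\Big|\,\mathcal F_\tau\Big]\le e^{-\lambda\tau}\big[\Psi(W_\tau;M_\tau,C_\tau)-\phi(W_\tau;C_\tau)\big]. \tag{4.3}$$

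*Step 2: A change of clock.* For $s\ge0$, let $\tau(s)=\inf\{t:C_t>c_0e^s\}$ and $\mathcal G_s=\mathcal F_{\tau(s)}$. Define

$$U_s=e^{-\lambda\tau(s)}\mathbf 1_{\{\tau(s)<\zeta\}},\qquad \xi_s=\frac{rM_{\tau(s)\wedge\zeta}}{c_0e^s}\in(0,1].$$

The filtration $(\mathcal G_s)$ satisfies the usual conditions, and both processes are adapted and right-continuous. The process $U$ is non-increasing, $e^s\xi_s$ is non-decreasing, and $\xi_s<1$ when $U_s>0$. By the independence of $\tau_d$,

$$\mathbf P(C^*>c_0e^s)=\mathbf E\,U_s. \tag{4.4}$$

If $\tau(s)<\zeta$, then $\tau(s)$ lies in the support of $dC$, so $W=M$ at that time. Since $C$ is continuous, the substitution $u=\log(C_t/c_0)$ turns (4.3) into

$$Z_s:=\mathbf E\Big[\int_s^\infty U_u\,g(\xi_u)\,du\,\Big|\,\mathcal G_s\Big]\le U_sD(\xi_s). \tag{4.5}$$

Take $Z$ right-continuous with left limits. Then (4.5) holds for all $s$ simultaneously, and $Z_s+\int_0^sU_ug(\xi_u)\,du$ is a martingale.

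We use the following fact twice. Let $X\ge0$ and $f\ge0$, with $X_0$ bounded and $X+\int f\,ds$ a local supermartingale. Let $V\ge0$ be bounded, adapted, right-continuous, and non-increasing. Then

$$VX+\int Vf\,ds\quad\text{is a supermartingale.} \tag{4.6}$$

Indeed, $d(VX)=V_-\,dX+X\,dV$ with $X\,dV\le0$, and a non-negative local supermartingale with bounded initial value is a supermartingale.

*Step 3: Away from the safe level.* Let $\omega(z)=1/(z(1-z)^\gamma)$ for $z\le1/(1+\gamma)$, and extend $\omega$ continuously as a constant for larger $z$. This function is $C^1$ and non-increasing, with $-z\omega'/\omega=\theta$. Moreover,

$$\omega(z)g(z)\ge\gamma(1-z)^{\gamma-1},\qquad \sup_z\omega(z)g(z)<\infty. \tag{4.7}$$

Put $\Theta_s=\int_0^s\theta(\xi_u)\,du$. Because $s+\log\xi_s$ is non-decreasing, the chain rule for functions of finite variation shows that $V_s=\omega(\xi_s)e^{-\Theta_s}$ is non-increasing. It is bounded by $\omega(rm_0/c_0)$.

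The process $X_s=e^{\beta s+\Theta_s}Z_s$ has drift

$$e^{\beta s+\Theta_s}\big[(\beta+\theta(\xi_s))Z_s-U_sg(\xi_s)\big],$$

which is non-positive by (4.5) and (4.1). By (4.6), $e^{\beta s}\omega(\xi_s)Z_s$ is a supermartingale. Its initial value is at most $\sup(\omega D)\le\sup(\omega g)/\beta$.

Since $\theta\le1$, we have $\omega(\xi_u)\le e\,\omega(\xi_s)$ for $s\le u\le s+1$. Together with (4.7), this gives

$$\mathbf E\int_s^{s+1}U_u(1-\xi_u)^{\gamma-1}\,du\le\frac e\gamma\,\mathbf E[\omega(\xi_s)Z_s]\le A_1e^{-\beta s}, \tag{4.8}$$

in which $A_1=e\sup(\omega g)/(\beta\gamma)$.

*Step 4: Near the safe level.* Let $p=1/\gamma\in(0,1)$ and $\eta>0$. By Itô's formula and concavity,

$$(Z_s+\eta)^p+\int_0^sp(Z_u+\eta)^{p-1}U_ug(\xi_u)\,du$$

is a local supermartingale. Applying (4.6) with $V=U^{1-p}$ yields

$$\mathbf E\Big[\int_s^\infty p\,U_u^{2-p}(Z_u+\eta)^{p-1}g(\xi_u)\,du\,\Big|\,\mathcal G_s\Big]\le U_s^{1-p}(Z_s+\eta)^p.$$

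By (4.5) and (4.1), $Z\le U(1-\xi)^\gamma/\beta$. Replacing $Z$ by this bound decreases the left side and increases the right side. As $\eta\downarrow0$, the integrand then increases to $\beta^{1-p}U_u\xi_u$, and the right side tends to $\beta^{-p}U_s(1-\xi_s)$. Hence,

$$\mathbf E\Big[\int_s^\infty U_u\xi_u\,du\,\Big|\,\mathcal G_s\Big]\le\frac{U_s(1-\xi_s)}\beta.$$

For $u\in[s,s+1]$, we have $U_u\ge U_{s+1}$ and $\xi_u\ge\xi_s/e$. Therefore,

$$\mathbf E[U_{s+1}\mid\mathcal G_s]\le\frac e\beta\,\frac{1-\xi_s}{\xi_s}\,U_s. \tag{4.9}$$

*Step 5: Combining the estimates.* Choose $d\in(0,1)$ with $\frac e\beta\frac d{1-d}=\frac12e^{-\beta}$. Use (4.9) on $\{1-\xi_s\le d\}$, and use $U_{s+1}\le U_s$ elsewhere. This gives

$$\mathbf E\,U_{s+1}\le\tfrac12e^{-\beta}\,\mathbf E\,U_s+d^{1-\gamma}\,\mathbf E\big[U_s(1-\xi_s)^{\gamma-1}\big].$$

For integers $j\ge0$, let $v_j=e^{\beta j}\int_j^{j+1}\mathbf E\,U_s\,ds$. Integrating the last inequality and using (4.8), we obtain

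$$v_0\le1,\qquad v_{j+1}\le\tfrac12v_j+e^\beta d^{1-\gamma}A_1.$$

Thus, $v_j\le A_2:=\max(1,2e^\beta d^{1-\gamma}A_1)$ for all $j$. Because $\mathbf E\,U_s$ is non-increasing and at most $1$, it follows that $\mathbf E\,U_s\le A_2e^{2\beta}e^{-\beta s}$ for all $s\ge0$.

By (4.4) and a left limit in $s$, inequality (4.2) holds with $A=A_2e^{2\beta}$. This constant depends only on $\beta$ and $\gamma$. ∎

### 4.2. A Ratchet with a Hidden Satiation Level

Let $c$ be a strictly increasing $C^1$ function on $[m_0,m_1)$, with $c(m_0)=c_0$ and $m_1\le\infty$. Let $N\in(m_0,m_1)$ be a random level, independent of $(B,\tau_d)$, with survival function $S(m)=\mathbf P(N>m)$. Consumption is

$$C_t=c(M_t\wedge N).$$

In words, the beneficiaries stop asking for raises once wealth has reached $N$. The agent knows $S$, but he learns $N$ only at time $T_N$.

The filtration is that of $B$, progressively enlarged by $T_N$. A plan has two parts. The first is a $B$-adapted plan for the rule $c$, defined up to $T_m$ for each $m<m_1$, which is followed until $T_N$. The second is an arbitrary continuation with constant consumption $c(N)$.

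For each stopping time $\tau$ of the enlarged filtration, there is a stopping time $\tilde\tau$ of $B$ with $\tau\wedge T_N=\tilde\tau\wedge T_N$ (Jeulin, 1980, Chapter IV). Hence this family is closed under freezing, so it is a ratchet.

As in Section 3.2, we choose the strategy first and then find the ratchet that makes it optimal.

**Proposition 4.3.** *Let $n$ be $C^1$ on $[m_0,m_1)$ with $m<n(m)<c(m)/r$, and put $G(w,m)=\Psi(w;n(m),c(m))$. Suppose*

$$\nu(m)=\frac{G_m(m,m)}{G(m,m)-\phi(m;c(m))} \tag{4.10}$$

*is positive, with $\int_{m_0}^{m_1}\nu=\infty$. Let $S(m)=\exp(-\int_{m_0}^m\nu)$. Then it is optimal to invest $\hat\pi(W;n(M),c(M))$ until $T_N$ and to follow Young's strategy afterward. The minimum probability of ruin is $G(w_0,m_0)$.*

*Proof.* Take any plan, and let $W$, $M$, $\tau_0$, and $T_m$ refer to its $B$-adapted part. Conditional on reaching $N$ alive, the probability of ruin is at least $\phi(N;c(N))$, with equality under Young's strategy. Integrating over $N$, we see that the probability of ruin is at least

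$$\mathbf E\big[e^{-\lambda\tau_0}S(M_{\tau_0})\big]-\int_{m_0}^{m_1}\mathbf E[e^{-\lambda T_m}]\,\phi(m;c(m))\,S'(m)\,dm. \tag{4.11}$$

The first expectation is over the event that ruin occurs with $M<m_1$.

Let $H=SG$. By (4.10), $H_m(m,m)=S'(m)\phi(m;c(m))$. Apply the case of equality in Lemma 2.3 on $[m_0,m'']$. The left side of (2.13) differs from $\mathbf E[e^{-\lambda\tau_0}S(M_{\tau_0});\tau_0<T_{m''}]$ by at most $S(m'')$. The expected $dM$ integral equals

$$\int_{m_0}^{m''}\mathbf E[e^{-\lambda T_m}]\,\phi(m;c(m))\,S'(m)\,dm.$$

Letting $m''\uparrow m_1$ shows that (4.11) equals $G(w_0,m_0)+\mathbf E\int e^{-\lambda t}R_t\,dt$.

The stated feedback has $R=0$. It is Lipschitz on $\{0\le w\le m\le m''\}$ for each $m''<m_1$, so it defines a plan. This plan attains the lower bound $G(w_0,m_0)$. ∎

Under this plan, $W<C/r$ up to $T_N$. Therefore, with $T_m$ again referring to the $B$-adapted part,

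$$\mathbf P(C^*\ge c(m))=S(m)\,\mathbf E[e^{-\lambda T_m}]. \tag{4.12}$$

**Theorem 4.4.** *For any $0<w_0\le m_0<c_0/r$, there are a ratchet with a hidden satiation level, an optimal plan for it, and a constant $A'>0$ such that*

$$\mathbf P(C^*\ge xc_0)\ge A'x^{-\beta},\qquad x\ge1.$$

*The constant $A'$ may depend on the initial data. In particular, the exponent in Theorem 4.2 cannot be increased.*

*Proof.* Fix constants $m_1$ and $n$ with $m_0<m_1<n<c_0/r$, and let

$$c(m)=c_0\,\frac{m_1-m_0}{m_1-m}.$$

With $n(m)\equiv n$, definition (4.10) reads

$$\nu(m)=\frac{c\,\Psi_c}{\Psi-\phi}\big(m;n,c(m)\big)\;\frac{c'(m)}{c(m)},$$

which is positive by Lemma 2.1.

Let $c\to\infty$. The following estimates are uniform for $w\in[m_0,m_1]$. Since $y_0=1+O(1/c)$, equation (2.6) gives $q=\lambda/r+O(c^{-1/2})$ on $[1,y_0]$. From (2.11) and (2.9),

$$\Psi=1-\frac{\lambda w}c+O(c^{-3/2}),\qquad \phi=1-\frac{\gamma rw}c+O(c^{-2}),\qquad c\,\Psi_c=\frac{\lambda w}c+O(c^{-3/2}).$$

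By (2.2), $\gamma r-\lambda=\lambda/\beta$. Hence,

$$\frac{c\,\Psi_c}{\Psi-\phi}=\beta+O(c^{-1/2}).$$

The error term is integrable against $dc/c$ on $[c_0,\infty)$. Thus, $\int\nu=\infty$, so Proposition 4.3 applies, and $S(m)\,(c(m)/c_0)^\beta$ is bounded below by a positive constant.

It remains to bound the second factor in (4.12). Here $x=h^{-1}(y)$ stays in a bounded interval, because $y\le c_0/(c_0-rn)$. On that interval, $h'(x)^2\ge\kappa_1(h(x)-1)$ for some $\kappa_1>0$. For $w\le m_1$ and $c\ge c_0$, we get

$$\sigma^2\hat\pi^2=2\delta\Big(\frac cr-n\Big)^2h'(x)^2\ge2\delta\kappa_1\Big(\frac cr-n\Big)(n-w)\ge2\delta\kappa_1\Big(\frac1r-\frac n{c_0}\Big)(n-m_1)\,c.$$

By Lemma 2.4, $\mathbf E[e^{-\lambda T_m}]$ is bounded away from $0$, uniformly in $m<m_1$. Since $c$ maps $[m_0,m_1)$ onto $[c_0,\infty)$, the result follows from (4.12). ∎

**Corollary 4.5.** *Fix the initial data, and let $p>0$. The supremum of $\mathbf E[(C^*/c_0)^p]$ over all ratchets and their optimal plans is finite if and only if $p<\beta$. In particular, the expected total raise is bounded over all ratchets if and only if $\lambda>\delta+r/2$.*

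*Proof.* Integrate the tail bounds in Theorems 4.2 and 4.4. For the last statement, $\beta>1$ exactly when $\delta u^2+(r-\lambda+\delta)u-\lambda$ is negative at $u=1$. ∎

The rule in Theorem 4.4 is very steep. Our last example shows that hidden satiation also matters for the proportional rule of Dybvig (1995).

**Example 4.1.** Let $c(m)=\rho m$ with $\rho=c_0/m_0>r$. Without satiation, the agent accepts no raise (Bayraktar and Young, 2008, Example 4.1). If the satiation level is known in advance, then Theorem 3.1 limits the total raise to the factor $K(r/\rho)$.

Now take $n(m)=\ell m$ with $1<\ell<\rho/r$. The function $G$ is homogeneous of degree $0$, so $G_m(m,m)=-G_w(m,m)$. Thus, (4.10) gives $\nu(m)=\alpha(\ell)/m$, with

$$\alpha(\ell)=\frac{r\,q(y)}{\rho-r}\cdot\frac{G(m,m)}{G(m,m)-(1-r/\rho)^\gamma},\qquad y=\frac{\rho-r}{\rho-r\ell}.$$

This expression is independent of $m$ and continuous in $\ell$. As $\ell\uparrow\rho/r$, we have $G(m,m)\to(1-r/\rho)^\gamma$ by (2.11), so $\alpha(\ell)\to\infty$. As $\ell\downarrow1$, it tends to

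$$\alpha_0=\frac\lambda{\rho-r}\Big(1+\frac{(1-r/\rho)^\gamma}{D(r/\rho)}\Big).$$

Consequently, Proposition 4.3 solves the problem whenever the hidden level is Pareto, $S(m)=(m/m_0)^{-\alpha}$, with $\alpha>\alpha_0$. By (4.12) and Lemma 2.4, consumption under this optimal plan exceeds every level with positive probability. If each raise is likely enough to be the last, then the agent never uses his veto.
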